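\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\vol}{\operatorname{vol}}
\begin{document}

\title{Riemannian gradient descent with the projection retraction can converge to strict saddle points for a whole interval of step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence to strict saddle points for an interval of step-sizes}
\institute{}
\maketitle

\begin{abstract}
Zheng and Xia gave an explicit step-size bound below which Riemannian gradient descent with the projection retraction almost always avoids strict saddle points. For real-analytic retractions, almost every step-size is known to work. We show that this fails for the projection onto a $C^\infty$ submanifold. For every small $\varepsilon>0$, we construct a smooth problem on a compact four-dimensional submanifold of $\R^7$ in which a fraction $1-\varepsilon$ of the initial points converge to nondegenerate saddle points for \emph{every} constant step-size $\alpha$ with $1+\varepsilon\le\alpha H\le1/\varepsilon$. Here $H$ is the largest norm of the derivative of the Riemannian gradient. We also consider random step-sizes that have a density, are at most $2/H$, and give steps of at most a quarter of the reach. The smallest dimension in which they can fail is two if the step-size is drawn once, and three if it is redrawn independently at each iteration.
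\end{abstract}

\section{Introduction}

Lee et al.\ \cite{lee19} proved that an iteration whose differential is everywhere invertible converges to unstable fixed points only from a set of measure zero. One of their applications is the minimization of $f$ over a compact submanifold $\M\subset\R^n$ by Riemannian gradient descent with the projection retraction \cite{absil12},
\begin{equation}\label{RG}
X_{k+1}=g_{\alpha_k}(X_k),\qquad g_\alpha(X)=P_{\M}\big(X-\alpha\grad f(X)\big),
\end{equation}
where $P_\M$ is the nearest-point projection. A \emph{strict saddle point} is a critical point at which $\Hess f$ has a negative eigenvalue. It is an unstable fixed point, since $Dg_\alpha=I-\alpha\Hess f$ there. We say that the method \emph{avoids} strict saddle points if the initial points converging to them form a set of measure zero.

Zheng and Xia revisited this application and made the step-size explicit. Put
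\[
G=\max_{X\in\M}\|\grad f(X)\|,\qquad H=\max_{X\in\M}\|D\grad f(X)\|,
\]
where $D\grad f(X)$ is a linear map from $T_X\M$ to $\R^n$.

\begin{theorem}[\cite{zheng22}]\label{thm:zx}
Suppose that $P_\M$ is smooth within distance $r$ of $\M$, and that $\|DP_\M(X+u)-DP_\M(X)\|\le L\|u\|$ for all $X\in\M$ and $u\in T_X\M$ with $\|u\|<r$. Then \eqref{RG} avoids strict saddle points for every constant step-size
\begin{equation}\label{zx}
\alpha<\min\left(\frac1{2H},\ \frac1{3LG},\ \frac rG\right).
\end{equation}
\end{theorem}

More recently, Mu\c{s}at and Boumal showed that in the analytic setting no upper bound is needed, provided a null set of step-sizes is discarded.

\begin{theorem}[\cite{musat25}]\label{thm:mb}
\begin{enumerate}
\item[(a)] If $g:\M\to\M$ is $C^1$ and $Dg$ is invertible almost everywhere, then the initial points converging to unstable fixed points of $g$ form a set of measure zero.
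\item[(b)] If the manifold and the retraction $T\M\to\M$ are real analytic and $f$ is $C^2$, then Riemannian gradient descent avoids strict saddle points for almost every constant step-size.
\end{enumerate}
\end{theorem}

They note that (b) needs some hypothesis, because a general retraction can behave arbitrarily on tangent vectors that are not small, and they leave open whether analyticity is the right one. This objection does not apply to $P_\M$, which is determined by $\M$ and is close to a linear projection as long as $\alpha G\ll\min(r,1/L)$. One may therefore expect that the term $1/(2H)$ in \eqref{zx} can be dropped for almost every step-size, as it can in Euclidean space.

We show that it cannot. For $0<\varepsilon<1/2$, let $J_\varepsilon=[1+\varepsilon,1/\varepsilon]$. We construct three $C^\infty$ problems with $H=1$ in which the last two terms of \eqref{zx} are at least $\varepsilon^{-2}$. In each of them, every constant step-size $\alpha\le1-\varepsilon$ avoids strict saddle points. Nevertheless, the iterates converge to nondegenerate saddle points
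\begin{itemize}
\item on a surface in $\R^8$, from an open set, for every constant $\alpha\in J_\varepsilon$ (Theorem~\ref{thm:2});
\item on a three-manifold in $\R^6$, from an open set, for every non-summable sequence of step-sizes in $(0,1/\varepsilon]$ with $\alpha_0\in J_\varepsilon$ (Theorem~\ref{thm:3});
\item on a four-manifold in $\R^7$, from one open set of relative volume at least $1-\varepsilon$, for every constant $\alpha\in J_\varepsilon$ (Theorem~\ref{thm:4}).
\end{itemize}
Thus the first term of \eqref{zx} cannot be enlarged by any factor greater than two, even if one asks only for a fixed positive probability of avoidance at almost every step-size. Theorem~\ref{thm:pos} shows that the dimensions two and three are the smallest possible; see Table~\ref{t1}. The examples are specially built, and their derivatives of order three and higher are not controlled.

\begin{table}[h]
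\caption{Strict saddle points on compact $C^\infty$ submanifolds of reach $\tau$, for a random step-size with a density on $(0,\min(2/H,\tau/(4G))]$.}\label{t1}
\centering
\begin{tabular}{llll}
\toprule
Step-size & $\dim\M=1$ & $\dim\M=2$ & $\dim\M=3$\\
\midrule
Drawn once & avoided & can attract & can attract\\
Redrawn independently at each iteration & avoided & avoided & can attract\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier example is \cite[Remark 6]{musat25}, in which a Euclidean Hessian equal to $\alpha^{-1}I$ collapses an open set onto a saddle point for one value of $\alpha$. We use this collapse as the last step in Theorems~\ref{thm:4} and~\ref{thm:2}. The new ingredient is a geometry in which the projection produces an exact collapse, or records $\alpha$ exactly in the iterate, for all $\alpha$ in an interval at once.

\medskip
\noindent{\bf Notation.} From now on, all manifolds and functions are $C^\infty$, and manifolds have no boundary. $P_X$ is the orthogonal projector onto $T_X\M$, and $P_X^\perp=I-P_X$. The \emph{reach} $\tau$ is the largest number such that every point at distance less than $\tau$ from $\M$ has a unique nearest point in $\M$. A \emph{nondegenerate saddle point} is a critical point whose Hessian is invertible and indefinite. Norms are Euclidean or spectral.

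\section{Counterexamples}

\subsection{Reduction to graphs}

We first collect some known facts.

\begin{lemma}\label{lem:reach}
Let $\M\subset\R^n$ be a properly embedded submanifold with reach $\tau$.
\begin{enumerate}
\item[(a)] {\rm\cite[Thm.~4.18]{federer59}} For $t>0$, we have $\tau\ge t$ if and only if $\|P_X^\perp(Z-X)\|\le\|Z-X\|^2/(2t)$ for all $X,Z\in\M$.
\item[(b)] {\rm\cite[Thm.~4.8]{federer59}} If $Z\in\M$, $Y-Z\perp T_Z\M$ and $\|Y-Z\|<\tau$, then $P_\M(Y)=Z$.
\item[(c)] {\rm\cite{blw19}} If $\M$ is compact, then $\|P_X-P_Z\|\le\|X-Z\|/\tau$ for all $X,Z\in\M$.
\item[(d)] {\rm\cite[Thms.~2 and C]{leo20}} In the situation of (b), $P_\M$ is smooth near $Y$ and $DP_\M(Y)=(I-S)^{-1}P_Z$. Here $S$ is the shape operator at $Z$ in the direction $Y-Z$, so that $\|S\|\le\|Y-Z\|/\tau$.
\end{enumerate}
\end{lemma}

Let $\M$ be compact, $\|u\|<\tau$ and $Z=P_\M(X+u)$. Then $\|X+u-Z\|\le\|u\|$, and hence
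\begin{equation}\label{angle}
\|P_Z-P_X\|\le2\|u\|/\tau.
\end{equation}
Together with (d), this shows that Theorem~\ref{thm:zx} applies with $r=\tau/4$ and $L=4/\tau$. For $u=-\alpha\grad f(X)$ and a unit vector $\xi\in T_X\M$, it also gives
\[
\|P_Z(\xi-\alpha D\grad f(X)[\xi])\|\ge1-\alpha H-2\alpha G/\tau.
\]
As in \cite{zheng22}, it follows that
\begin{equation}\label{safe}
\text{strict saddle points are avoided whenever }\ \alpha(H+2G/\tau)<1.
\end{equation}

\begin{definition}
A problem $(\M,f)$ is \emph{$\varepsilon$-flat} if $\M$ is compact and connected, $H=1$, and $G\le\varepsilon^2\tau/12$.
\end{definition}

For such a problem, the last two terms of \eqref{zx} are at least $\varepsilon^{-2}$, and \eqref{safe} covers all $\alpha\le1-\varepsilon$.

Fix $\varepsilon\in(0,1/2)$ and put $A=2/\varepsilon$. Let $c\in(0,1/(2A))$ be sufficiently small in terms of $\varepsilon$. The constants in $O(\cdot)$ are absolute.

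A \emph{model} consists of a compactly supported map $\Phi:\R^d\to\R^{n-d}$ and a function $F:\R^d\to\R$ such that, everywhere,
\begin{equation}\label{model}
\|D^2\Phi\|=O(c),\qquad\|\nabla F\|=O(1),\qquad\|\nabla^2F\|\le1+O(c).
\end{equation}
We run \eqref{RG} on the graph of $\Phi$ with $f(x,y)=F(x)$, and identify $X=(x,\Phi(x))$ with $x$. By Taylor's formula and Lemma~\ref{lem:reach}(a), the graph has reach at least $1/\eta$, where $\eta=\max(c,\sup\|D^2\Phi\|)=O(c)$. Hence all steps with $\alpha\le A$ are shorter than the reach.

To make a model compact, take a box $B\subset\R^d$ with $0$ in its interior. Take a smoothly embedded sphere $\mathcal N\subset\R^{d+1}\subset\R^n$ that contains two faces $B\times\{0\}$ and $B\times\{\iota\}$ and has $\vol\mathcal N\le2\vol B+1$. It is obtained by rounding the rim of a thin cylinder over a slightly larger smooth convex set. Let $\M_R$ be the dilate $R\mathcal N$ with each face replaced by a translate of the graph of $\Phi$ over $RB$. We keep $f(x,y)=F(x)$.

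\begin{lemma}\label{lem:compact}
For large $R$, every step of the model with $\alpha\le A$ that starts and ends in $RB$ is also a step on either face of $\M_R$. If $(\M_R,f)$ fails to avoid strict saddle points for $\alpha=1$, then $(\M_R,f/H)$ is $\varepsilon$-flat and $J_\varepsilon/H\subset[1,A]$.
\end{lemma}

\begin{proof}
We check Lemma~\ref{lem:reach}(a) for $\M_R$ with $t=1/\eta$. The inequality holds for two points of the same face. For large $R$, it holds for two points outside the modified parts, since the reach of $R\mathcal N$ tends to infinity. All other pairs are at distance at least $2/\eta$ for large $R$, and then it is trivial. Thus $1/\tau=O(c)$, and the first claim follows from Lemma~\ref{lem:reach}(b).

From $\grad f=P_X\nabla f$ and Lemma~\ref{lem:reach}(c), we obtain $G=O(1)$ and $H\le1+O(c)$. If avoidance fails for $\alpha=1$, then \eqref{safe} gives $H\ge1-O(c)$. For small $c$, we therefore have $1/2\le H\le1+\varepsilon$ and $G/H\le\varepsilon^2\tau/12$. \qed
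\end{proof}

The step-size $\alpha$ for $f/H$ is the step-size $\alpha/H$ for $f$. So it suffices to build models that fail on $[1,A]$.

Finitely many models can be \emph{combined} into one that contains a prescribed bounded part of each. To do so, fix a smooth $\theta_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and put $\theta(x)=\theta_0(\|x\|)$ in any dimension. Since $F$ grows at most linearly, $\theta(x/R)F(x)$ satisfies \eqref{model} for large $R$. We then add translates with disjoint supports.

For local modifications, we use the standard logarithmic cutoff $\vartheta(x)=\theta_0(\|x\|^c)$. It equals $1$ near $0$ and satisfies
\begin{equation}\label{log}
\|x\|\,\|\nabla\vartheta(x)\|+\|x\|^2\|\nabla^2\vartheta(x)\|=O(c).
\end{equation}

\begin{lemma}\label{lem:glue}
Let $E$ be defined near $\bar x$, with $|E(\bar x)|+\|\nabla E(\bar x)\|=O(c)$ and $\|\nabla^2E(\bar x)\|=O(1)$. Let $\ell$ be its affine Taylor polynomial at $\bar x$. For small $\lambda>0$, the function
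\[
\widetilde E=\theta(4(x-\bar x))\,\ell+\vartheta((x-\bar x)/\lambda)\,(E-\ell)
\]
equals $E$ near $\bar x$ and vanishes for $\|x-\bar x\|\ge1/4$. It satisfies $\|\nabla\widetilde E\|=O(c)$ and $\|\nabla^2\widetilde E\|\le\|\nabla^2E(\bar x)\|+O(c)$.
\end{lemma}

\begin{proof}
Near $\bar x$, we have $E-\ell=O(\|x-\bar x\|^2)$ and $\nabla(E-\ell)=O(\|x-\bar x\|)$. Apply the product rule, \eqref{log} and the continuity of $\nabla^2E$. \qed
\end{proof}

Finally, fix an even function $\psi$ with $0\le\psi''\le c$, such that $\psi(t)=ct^2/2$ for $|t|\le1$ and $\psi'(t)=1$ for $t\ge T$, where $T=T(c)$. For $0<\alpha\le A$, the map $t\mapsto t-\alpha\psi'(t)$ preserves the sign of $t$ and decreases $|t|$ by at least $\alpha c\min(|t|,1)$. Hence its iterates tend to $0$ along every non-summable sequence of such step-sizes.

Our models are modifications of
\[
\Phi=0,\qquad F_0(x)=\psi(x_1)+\dots+\psi(x_d).
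\]
Write $x=(s,q)\in\R\times\R^{d-1}$. In the \emph{channel} $\{s\le-T,\ \|q\|\le1\}$, we have $F_0=-s+c\|q\|^2/2$ up to a constant. Adding the \emph{saddle term} $-cx_d^2\,\theta(x)$ turns the origin into a saddle point with Hessian $\operatorname{diag}(c,\dots,c,-c)$. It does not change the gradient on $\{x_d=0\}$.

\subsection{Variable step-sizes in dimension three}

We construct a \emph{trap} that maps an open set into a plane for all $\alpha$ near a given $a\in[1,A]$. The coordinates of $\R^6$ are $(s,q_1,q_2,y_1,y_2,y_3)$. While describing a trap, we move the origin of $s$ far into the channel.

Let $0<\delta\le c^4$. For $p\in\R^2$, define
\begin{gather*}
v(p)=(1,p_1,p_2,0,-cp_1,0),\qquad w(p)=(0,c^2p_2,0,cp_1,cp_2,\delta),\\
\Gamma(s,p)=s\,v(p)+w(p).
\end{gather*}
For $s<0$, the map $\Gamma$ parametrizes the graph of
\[
\Phi^{\rm in}(s,q)=\big(cp_1,\ c(p_2-sp_1),\ \delta\big),\qquad\text{where } p_1=\frac{q_1}s-\frac{c^2q_2}{s^2},\quad p_2=\frac{q_2}s.
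\]
With the same $p$, put
\[
\rho(s,q)=-s\|v(p)\|=\sqrt{s^2+(1+c^2)(q_1-c^2q_2/s)^2+q_2^2}.
\]
The function $E=\rho+s-c\|q\|^2/2$ vanishes together with its gradient on the axis $q=0$. At $\bar x=(-a,0,0)$, its Hessian is $\operatorname{diag}(0,1,1)/a+O(c)$. Let $\widetilde E$ be given by Lemma~\ref{lem:glue}, with $\lambda$ independent of $a\in[1,A]$ and of $\delta$. For $\beta\in\{0,\delta^2\}$, set
\begin{align*}
\nu(s,q_1)&=\Big(-\frac{s^2}{c^3},\ 0,\ \frac{sq_1}{c^2\delta}\Big),\\
\Phi_a&=\theta(4(x-\bar x))\,\Phi^{\rm in}-\theta\Big(\frac x{c^3\delta}\Big)\,q_2\,\nu,\\
F_a&=\widetilde E-\beta\,\theta\Big(\frac x{c^3\delta}\Big)\,(1+\|\nu\|^2)\,q_2.
\end{align*}
Inserting the trap means adding $\Phi_a$ to $\Phi$ and $F_a$ to $F$. This changes the model only where $-a-1/4\le s\le1/4$. We call $\bar x$ the \emph{entrance}. Any other trap will be disjoint from $\{|s|\le a+1\}$.

We check the required bounds. The first term of $\Phi_a$ has $C^2$ norm $O(c)$. The map $q_2\nu$ is a homogeneous cubic with coefficients at most $1/(c^2\delta)$. So, for $j\le2$, the second term of $\Phi_a$ has $j$-th derivative $O((c^3\delta)^{3-j}/(c^2\delta))$. Similarly, the second term of $F_a$ has $j$-th derivative $O(\beta(c^3\delta)^{1-j})$. Thus $\Phi_a$ has $C^2$ norm $O(c)$, and inserting disjoint traps preserves \eqref{model}.

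Moreover, $\Phi^{\rm in}-(0,0,\delta)$ is linear in $q$, and $\widetilde E$ vanishes to second order on the axis. With $\sigma=\|q\|+\delta$, it follows that
\begin{equation}\label{thin}
\|\Phi_a\|+\|\partial_s\Phi_a\|+\|\nabla_qF_a\|\le K\sigma,\qquad|\partial_sF_a|\le K\sigma^2.
\end{equation}
Here and below, $K$ denotes constants that depend only on $c$ and $A$.

\begin{lemma}\label{lem:trap}
Let $\delta$ be small in terms of $c$ and $A$, and put $\omega=c^3\delta/10$. If $x=(s,q)$ and $\alpha\le A$ satisfy
\begin{equation}\label{capture}
|s+a|<\omega,\qquad\|q\|<\omega,\qquad|\alpha-a|<\omega,
\end{equation}
then there are $t$ and $\bar q_1$, with $|t|<3\omega$ and $|\bar q_1|<\omega$, such that
\[
g_\alpha(x)=(t,\bar q_1,0),\qquad g_\alpha(g_\alpha(x))=\big(t+\alpha,\ (1-\alpha c)\bar q_1,\ \alpha\beta\big).
\]
\end{lemma}

\begin{proof}
Near $x$, we have $\Phi=\Phi^{\rm in}$, and $F=\rho$ up to a constant. Let $\Pi$ be the orthogonal projector onto the span of all the vectors $v(p)$. Since $\langle v(p),w(p')\rangle=0$ for all $p$ and $p'$, the point $X=\Gamma(s,p)$ satisfies $\Pi X=sv(p)$. Hence $\rho=\|\Pi X\|$.

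The Euclidean gradient of $\|\Pi X\|$ at this point is $-v(p)/\|v(p)\|$. This vector is tangent to the graph, so it equals $\grad f(X)$. Therefore
\[
Y:=X-\alpha\grad f(X)=\Gamma(t,p),\qquad t=s+\alpha/\|v(p)\|.
\]
Write $Y=(t,\bar q_1,\bar q_2,y)$. From $\|p\|\le2\omega$, we get $|t|\le2\omega+A\|p\|^2<3\omega$ and $|\bar q_1|=|tp_1+c^2p_2|<\omega$. So $\Phi=-q_2\nu$ near $(t,\bar q_1,0)$. The point $Z=(t,\bar q_1,0,0)$ lies on the graph, and its tangent space has the orthogonal basis
\[
e_s,\qquad e_{q_1},\qquad(0,0,1,-\nu(t,\bar q_1)),
\]
where $e_s$ and $e_{q_1}$ are coordinate vectors. The vector $Y-Z=(0,0,\bar q_2,y)$ is orthogonal to all three, because
\[
\langle\nu(t,\bar q_1),y\rangle=-\frac{t^2p_1}{c^2}+\frac{t(tp_1+c^2p_2)}{c^2}=tp_2=\bar q_2.
\]
Its length is $O(\delta)$. By Lemma~\ref{lem:reach}(b), $P_\M(Y)=Z$.

At $Z$, the derivatives of $f$ along the three basis vectors are $-1$, $c\bar q_1$ and $-\beta(1+\|\nu\|^2)$. Thus
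\[
Z-\alpha\grad f(Z)=\big(t+\alpha,\ (1-\alpha c)\bar q_1,\ \alpha\beta,\ -\alpha\beta\nu\big).
\]
Since $\Phi=0$ near $(a,0,0)$, the projection only removes the last component. \qed
\end{proof}

\begin{theorem}\label{thm:3}
For every $\varepsilon\in(0,1/2)$, there are an $\varepsilon$-flat problem on a three-dimensional $\M\subset\R^6$ and a number $v_0>0$ with the following property. For every sequence $\alpha_k\in(0,1/\varepsilon]$ with $\alpha_0\in J_\varepsilon$ and $\sum_k\alpha_k=\infty$, the iteration \eqref{RG} converges to a nondegenerate saddle point from an open set of volume at least $v_0$.
\end{theorem}

\begin{proof}
Add the saddle term to $F_0$, and insert one trap with $\beta=0$. Let $W$ be the half-plane given by $q_2=0$, $y=0$ and, in the coordinates of the trap, $s>-1/2$. It lies in the graph and contains the saddle point.

Along $W$, the third tangent vector $(0,0,1,\partial_{q_2}\Phi)$ is orthogonal to $W$, and $\partial_{q_2}F=0$. Hence \eqref{RG} restricts on $W$ to Euclidean gradient descent for $F_0$. This converges to the saddle point for every non-summable sequence in $(0,A]$. By Lemma~\ref{lem:trap}, the first step lands in $W$ whenever the initial point and $\alpha_0$ satisfy \eqref{capture}. All these orbits stay in a bounded set.

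Cover $[1,A]$ by finitely many intervals $(a-\omega,a+\omega)$, combine the corresponding models, and apply Lemma~\ref{lem:compact}. \qed
\end{proof}

In particular, take any random non-summable sequence in $(0,1/\varepsilon]$, independent of a uniform initial point. It leads to a saddle point with probability at least $\mathbb P(\alpha_0\in J_\varepsilon)\,v_0/\vol\M$.

\subsection{Most initial points in dimension four}

With $\beta=\delta^2$, Lemma~\ref{lem:trap} writes the step-size into the iterate, as $q_2=\alpha\delta^2$. The objective can then use exactly the curvature $1/\alpha$ in a fourth variable. We first arrange that every orbit starting on the axis is caught by some trap.

\begin{lemma}\label{lem:sweep}
For small $\delta$, one can insert finitely many traps with $\beta=\delta^2$ into the model $(0,F_0)$ on $\R^3$, with entrances at least $4A$ apart, so that the following holds. Let $s^*$ lie $A+2$ to the left of the first entrance. For every constant $\alpha\in[1,A]$ and every $s_0\le s^*$, the orbit of $(s_0,0,0)$ satisfies \eqref{capture} for some trap at some time, and converges to the origin.
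\end{lemma}

\begin{proof}
Let the entrances lie at $s=b_j$, at least $m$ apart. The integer $m\ge4A$ will be chosen before $\delta$. The constants $K$ below do not depend on $m$, $\delta$ or the number of traps.

\emph{Step 1: one step near the axis.} Let $(s,q)$ lie in the channel, and put $\sigma=\|q\|+\delta$ and $(s^+,q^+)=g_\alpha(s,q)$. We claim that
\begin{equation}\label{pass}
\|q^+\|\le K\sigma,\qquad|s^+-s-\alpha|\le K\sigma^2.
\end{equation}
By \eqref{thin}, we have $\|P_X^\perp e_s\|\le\|\partial_s\Phi\|\le K\sigma$, and hence $\|P_X^\perp\nabla f\|\le K\sigma$. Consequently,
\[
|\langle\grad f,e_s\rangle+1|\le|\partial_sF+1|+|\langle P_X^\perp\nabla f,P_X^\perp e_s\rangle|\le K\sigma^2.
\]
So the first coordinate of $Y=X-\alpha\grad f(X)$ is within $K\sigma^2$ of $s+\alpha$, and its other coordinates are at most $K\sigma$ in size. Compare $X^+=P_\M(Y)$ with the point of the graph that has $q=0$ and the same first coordinate as $Y$. This gives $\|Y-X^+\|\le K\sigma$, and hence the bound on $q^+$. Since $Y-X^+$ is normal at $X^+$,
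\[
|\langle Y-X^+,e_s\rangle|\le\|Y-X^+\|\,\|P_{X^+}^\perp e_s\|\le K\sigma^2.
\]
This proves \eqref{pass}.

\emph{Step 2: the orbit stays near the axis.} If neither $s$ nor $s+\alpha$ lies in the range of $s$ modified by a trap, the step is
\begin{equation}\label{free}
(s,q)\mapsto(s+\alpha,(1-\alpha c)q).
\end{equation}
Every other step in the channel starts in one of the zones $|s-b_j|\le A+1$.

Suppose that the orbit enters a zone with $\|q\|<\omega/2$. For small $\delta$, repeated use of \eqref{pass} shows that each of the next $\lceil4A+5\rceil$ steps advances $s$ by an amount in $[1/2,A+1]$. So the orbit leaves the zone within that many steps, and $\|q\|\le K\delta$ up to and including its exit. At least $(m-3A-3)/A$ steps of the form \eqref{free} follow before the next zone. Fix $m$ so large that they reduce $K\delta$ below $\omega/2=c^3\delta/20$.

By induction, our orbit enters every zone with $\|q\|<\omega/2$. Throughout the channel, it satisfies
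\begin{equation}\label{drift}
\|q^{(k)}\|\le K\delta,\qquad|s_{k+1}-s_k-\alpha|\le K\delta^2,
\end{equation}
where $(s_k,q^{(k)})$ denotes the $k$-th iterate.

\emph{Step 3: if $|s_k-b_j|<\omega$, then $\|q^{(k)}\|<\omega$.} By \eqref{drift}, $b_j-A-1\le s_{k-1}<b_j-1/2$. All earlier steps in this zone have the form \eqref{free}, so $\|q^{(k-1)}\|<\omega/2$. Thus $X_k$ is the projection of $(s_{k-1}+\alpha,q',0)$ for some $q'$ with $\|q'\|<\omega/2$.

Both $X_k$ and $(s_{k-1}+\alpha,0,0,0,0,\delta)$ lie on the part of the graph where $\Phi=\Phi^{\rm in}$, so both have $y_3=\delta$. As $X_k$ is the nearest point,
\[
\|q^{(k)}-q'\|^2+\delta^2\le\|q'\|^2+\delta^2.
\]
Hence $\|q^{(k)}\|\le2\|q'\|<\omega$.

\emph{Step 4: placing the traps.} Choose a finite subset of $[1,A]$ that comes within $\omega/(8m)$ of every point of $[1,A]$. For each element $a$, insert a block of traps with parameter $a$ and entrances
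\[
b_j=b_0+j\,(ma+\omega/2),\qquad0\le j\le N=\lceil4(A+1)/\omega\rceil.
\]
Place the blocks one after another, at least $m$ apart, with all entrances to the left of $-T-(m+1)(A+1)$.

Given $\alpha$, consider a block with $|\alpha-a|\le\omega/(8m)$. Let $k$ be the first index with $s_k\ge b_0$, and put $d_j=s_{k+jm}-b_j$. Then $0\le d_0\le A+1$. Take $\delta$ so small that $mK\delta^2\le\omega/8$. By \eqref{drift} and induction on $j$, the iterates involved lie in the channel and
\[
-3\omega/4\le d_{j+1}-d_j\le-\omega/4.
\]
So $d_N\le0$, and the first $j$ with $d_j\le0$ has $|d_j|<\omega$. By Step 3, \eqref{capture} holds at time $k+jm$.

Beyond the last trap, the iteration is Euclidean gradient descent for $F_0$, which converges to the origin. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:4}
For every $\varepsilon\in(0,1/2)$, there are an $\varepsilon$-flat problem on a four-dimensional $\M\subset\R^7$, two nondegenerate saddle points, and an open set $\Omega\subset\M$ with $\vol\Omega\ge(1-\varepsilon)\vol\M$, such that the following holds. For every $X_0\in\Omega$ and every constant step-size $\alpha\in[1+\varepsilon,1/\varepsilon]$, the iteration \eqref{RG} converges to one of the two saddle points.
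\end{theorem}

\begin{proof}
Let $(\Phi,F)$ be the model of Lemma~\ref{lem:sweep}. Let its traps have entrances $b_j$ and parameters $a_j$, and put $o_j=(b_j+2a_j,0,0)$. The balls of radius $1/4$ about the points $o_j$ are disjoint from each other and from the traps. Choose a smooth $\kappa:\R\to[0,1]$ with $\kappa(\alpha)=1/\alpha-c$ on $[1,A]$, and set
\[
h(x)=\kappa(q_2/\delta^2)\sum_j\theta(4(x-o_j)).
\]
For $(x,u)\in\R^3\times\R$, define
\begin{align*}
\widehat\Phi(x,u)&=\theta(u)\,\Phi(x),\\
\widehat F(x,u)&=F(x)+\psi(u)+\tfrac12h(x)\,u^2\,\vartheta(u/\lambda')-cu^2\,\theta(x,u).
\end{align*}
By \eqref{log}, for small $\lambda'>0$ the Hessian of $\widehat F$ differs by $O(c)$ from the block-diagonal matrix with blocks $\nabla^2F$ and $h\vartheta\in[0,1]$. Also, $\Phi$ has $C^2$ norm $O(c)$. So $(\widehat\Phi,\widehat F)$ is a model, and the origin is a nondegenerate saddle point. Near $u=0$, the new graph is the product of the old one with an interval. Hence $\{u=0\}$ is invariant and carries the three-dimensional iteration.

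Consider the compact set
\[
\mathcal K=\{(s,0,0,0):\ s^*-A\le s\le s^*\}\times[1,A]
\]
of initial points and step-sizes, and fix one of its elements. By Lemma~\ref{lem:sweep}, its orbit satisfies \eqref{capture} for some trap $j$ at some time $k$, and has $\|x\|<1$ at some time $k'\ge k+3$. These conditions are open. So they also hold for all nearby initial points and step-sizes in $[1,A]$, with $|u_i|$ as small as we like for $i\le k'$.

Take such a nearby orbit. Since $h=0$ near the trap, its $x$-component makes the two steps described in Lemma~\ref{lem:trap}. At time $k+2$, it is within $1/8$ of $o_j$ and has $q_2=\alpha\delta^2$. At that point,
\[
\partial_u\widehat F=(c+\kappa(\alpha))\,u_{k+2}=u_{k+2}/\alpha,\qquad\text{so}\qquad u_{k+3}=0.
\]
At time $k'$, the orbit therefore lies in $\{u=0,\ \|x\|<1\}$, and it converges to the origin.

By compactness of $\mathcal K$, there is $\omega'>0$ such that all orbits starting with
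\begin{equation}\label{entry}
s^*-A\le s\le s^*,\qquad|q_1|,|q_2|,|u|\le\omega',\qquad\alpha\in[1,A]
\end{equation}
converge to the origin. They reach the unit ball in a bounded number of steps, so they stay in a common bounded set.

For $s\le s^*$, a step adds $\alpha$ to $s$ and applies $t\mapsto t-\alpha\psi'(t)$ to each of the other coordinates. Start with $s<-2AR$ and $|q_1|,|q_2|,|u|<R$. For some $C$ independent of $R$ and $\alpha$, the last three coordinates are at most $\omega'$ in size after $R+C$ steps, whereas $s$ needs at least $2R-C$ steps to reach $[s^*-A,s^*]$. For large $R$, the orbit thus passes through \eqref{entry}.

Apply Lemma~\ref{lem:compact} with $B=[-\Lambda,1]\times[-1,1]^3$. Let $\Omega$ consist of the copies of $(-\Lambda R,-2AR)\times(-R,R)^3$ on the two faces. For large $R$, every orbit from $\Omega$ stays on its face and converges to the saddle point of that face. Finally,
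\[
\lim_{R\to\infty}\frac{\vol\Omega}{\vol\M_R}\ge\frac{16(\Lambda-2A)}{16(\Lambda+1)+1},
\]
which exceeds $1-\varepsilon$ for large $\Lambda$. \qed
\end{proof}

\subsection{Constant step-sizes on a surface}

On a surface, we use a different trap, whose first step already records $\alpha$.

\begin{theorem}\label{thm:2}
For every $\varepsilon\in(0,1/2)$, there are an $\varepsilon$-flat problem on a surface $\M\subset\R^8$ and a number $v_0>0$ with the following property. For every constant step-size $\alpha\in J_\varepsilon$, the iteration \eqref{RG} converges to a nondegenerate saddle point from an open set of volume at least $v_0$.
\end{theorem}

\begin{proof}
Start from $F_0$ on $\R^2$ with the saddle term, and move the origin of $s$ far into the channel. We prescribe $(\Phi,F)$ near the two points $(-1,-c^2)$ and $(0,0)$. Let $\delta>0$ be small in terms of $c$.

\emph{Near $(-1,-c^2)$.} For $(t,p)$ near $(-1,c^2)$, put $\zeta(p)=(c^2-p^2-\delta^2p^{-6})^{1/2}$ and
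\begin{align*}
\Gamma(t,p)&=\Big(-\frac{1+t^2}2,\ tp,\ (t+1)\zeta,\ \frac\delta{p^2},\ \frac\delta{p^4},\ \frac\delta{p^6},\ \frac{\delta t}{p^3},\ \delta\Big),\\
\rho(t,p)&=-\frac{t^3}3-c^2t-\frac{\zeta^2}2.
\end{align*}
We have $\|\Gamma_t\|^2=t^2+c^2=-\rho_t$ and $\langle\Gamma_t,\Gamma_p\rangle=\zeta\zeta'=-\rho_p$. So the Riemannian gradient of $\rho$ on this surface is $-\Gamma_t$.

The surface is a graph over $(s,q)$, with $t=-\sqrt{-2s-1}$ and $p=q/t$. At $(s,q)=(-1,-c^2)$, we have $t+1=0$, while $\zeta$ and $\zeta'$ are $O(c)$. Hence the last six coordinates of $\Gamma$ and their first two derivatives are $O(c)$ there. At the same point, $\nabla\rho=(-1,0)+O(c)$ and $\nabla^2\rho=I+O(c)$ in the variables $(s,q)$. By Lemma~\ref{lem:glue}, we may take this surface as the graph, and $\rho$ plus a constant as $F$, near $(-1,-c^2)$.

\emph{Near $(0,0)$.} Put
\begin{align*}
\chi(s,q)&=\tfrac12\big(sq^2,\ s^2q^2,\ -s^3q^2,\ -2s^2q\big),\\
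\Phi&=\Big(0,\ \chi/\delta,\ \delta-\sqrt{\delta^2-\|\chi\|^2/\delta^2}\Big).
\end{align*}
This map and its first two derivatives vanish at the origin. The inverse $(\gamma^{ij})$ of the induced metric equals $I$ up to terms of order four. Let $F$ be, up to a constant, the local solution of the linear noncharacteristic Cauchy problem
\begin{equation}\label{pde}
\gamma^{qs}\partial_sF+\gamma^{qq}\partial_qF=\frac q{\sqrt{1+2s}},\qquad F(s,0)=-s.
\end{equation}
Its second-order Taylor polynomial is $-s+q^2/2$. So Lemma~\ref{lem:glue} applies again, and we obtain a model.

\emph{The first step.} Let $(t,p,\alpha)$ be close to $(-1,c^2,1)$. Then
\[
Y=\Gamma+\alpha\Gamma_t=\big(\bar s,\ \bar q,\ (t+1+\alpha)\zeta,\ \delta\phi,\ \delta\big),\qquad\phi=(p^{-2},p^{-4},p^{-6},\bar qp^{-4}),
\]
where $\bar s=-(1+t^2)/2-\alpha t$ and $\bar q=(t+\alpha)p$. Note that
\[
\bar s+\frac{\bar q^2}{2p^2}=\frac{\alpha^2-1}2.
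\]
Write $z=s/p^2$, and let $\equiv$ denote equality up to terms independent of $(s,q)$. For $(s,q)$ near the origin,
\begin{align*}
\|(s,q,\Phi(s,q))-Y\|^2&\equiv(s-\bar s)^2+(q-\bar q)^2-2\langle\phi,\chi\rangle\\
&\equiv(s-\bar s)^2+(1-z)^2(1+z)q^2-2(1-z^2)q\bar q\\
&\equiv\Big(s-\frac{\alpha^2-1}2\Big)^2+(1+z)\big((1-z)q-\bar q\big)^2.
\end{align*}
This function has a critical point at $s=(\alpha^2-1)/2$, $q=\bar q/(1-z)$. The critical point tends to the origin as $(t,p,\alpha)\to(-1,c^2,1)$, and the corresponding point of the graph is at distance $O(c)$ from $Y$. By Lemma~\ref{lem:reach}(b), that point is $X_1$. In particular, $\sqrt{1+2s}=\alpha$ at $X_1$.

\emph{The second step.} The left side of the equation in \eqref{pde} is the $q$-coordinate of $\grad f$. Hence $X_1-\alpha\grad f(X_1)$ has $q$-coordinate $0$. This point is close to $(1,0,\dots,0)$, where the graph is flat, so $X_2$ lies on the axis $q=0$. From there, the orbit converges to the saddle point.

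Thus one open set converges to the saddle point, along uniformly bounded orbits, for all $\alpha$ in an open interval $J\ni1$. For $a\ge1$, the pair $(a\Phi(\cdot/a),aF(\cdot/a))$ is a model with the same property on $aJ$. Cover $[1,A]$ by finitely many such intervals, combine the models, and apply Lemma~\ref{lem:compact}. \qed
\end{proof}

\section{Avoidance in lower dimensions}

We now show that the dimensions in Theorems~\ref{thm:3} and~\ref{thm:2} cannot be lowered. In this section, $\M$ is any compact submanifold, $G>0$, and $0<\alpha\le\tau/(4G)$.

Fix $X\in\M$ and put $Z=g_\alpha(X)$. By \eqref{angle}, $\|P_Z\xi\|\ge\|\xi\|/2$ for $\xi\in T_X\M$. So the projector $Q_\alpha$ onto $T_X\M$ along the normal space at $Z$ is well defined, and $\|Q_\alpha\|\le2$.

\begin{lemma}\label{lem:mono}
For every unit vector $e\in T_X\M$, the number
\[
\big\langle e,\ Q_\alpha(e-\alpha D\grad f(X)[e])\big\rangle
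\]
vanishes for at most one $\alpha\in(0,\tau/(4G)]$.
\end{lemma}

\begin{proof}
Let a prime denote the derivative in $\alpha$. Lemma~\ref{lem:reach}(c) and (d) give $\|P_Z'\|\le4G/(3\tau)$. Differentiating $P_ZQ_\alpha=P_Z$ yields $P_ZQ_\alpha'=P_Z'(I-Q_\alpha)$. Since $Q_\alpha'$ takes values in $T_X\M$, we get $\|Q_\alpha'\|\le8G/\tau$. Moreover, $Q_\alpha'$ vanishes on $T_X\M$.

Differentiating $\grad f=P_X\grad f$ along $e$ shows that the normal part of $D\grad f(X)[e]$ has norm at most $G/\tau$. The number in the lemma, divided by $\alpha$, therefore has derivative
\[
-\frac1{\alpha^2}-\langle e,Q_\alpha'D\grad f(X)[e]\rangle\le-\frac1{\alpha^2}+\frac{8G^2}{\tau^2}<0.
\]
This proves the claim. \qed
\end{proof}

\begin{theorem}\label{thm:pos}
\begin{enumerate}
\item[(a)] If $\dim\M=1$, then \eqref{RG} avoids strict saddle points for all but countably many constant step-sizes in $(0,\tau/(4G)]$.
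\item[(b)] Let $\dim\M\le2$. Let the $\alpha_k$ be independent with a common density on $(0,\min(2/H,\tau/(4G))]$, and let $X_0$ have a density and be independent of them. Then \eqref{RG} converges to a strict saddle point with probability zero.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reach}(d), the differential of $(X,\alpha)\mapsto g_\alpha(X)$ is the map
\begin{equation}\label{diff}
(\xi,t)\mapsto Q_\alpha\big(\xi-\alpha D\grad f(X)[\xi]\big)-t\grad f(X),
\end{equation}
followed by an isomorphism from $T_X\M$ to $T_Z\M$.

(a) By Lemma~\ref{lem:mono}, the closed sets $\{X:Dg_\alpha(X)=0\}$ are pairwise disjoint. So only countably many of them have positive measure, and Theorem~\ref{thm:mb}(a) applies to all other $\alpha$.

(b) For each $X$, the map \eqref{diff} is onto for all but at most two values of $\alpha$. Indeed, at a critical point it is $I-\alpha\Hess f(X)$. At any other point, its range contains $\grad f(X)$, and on a surface we apply Lemma~\ref{lem:mono} with $e\perp\grad f(X)$. Thus $(X,\alpha)\mapsto g_\alpha(X)$ is a submersion almost everywhere, and preimages of null sets are null. By induction, every $X_k$ has a density.

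The rest is the classical cone argument; see \cite{musat26} for a general non-autonomous theorem. Let $X^*$ be a strict saddle point, and use coordinates $x$ that are centered and orthonormal at $X^*$. Write $x=x_-+x_+$ according to the negative and the nonnegative eigenvalues of $\Hess f(X^*)$. Let the negative ones be at most $-\mu<0$. The map $I-\alpha\Hess f(X^*)$ expands $x_-$ by at least $1+\alpha\mu$. It does not expand $x_+$, because $\alpha H\le2$.

The difference $Dg_\alpha(x)-I+\alpha\Hess f(X^*)$ is smooth and vanishes when $\alpha=0$ or $x=0$. So, on a small ball $U$ about $X^*$, the nonlinear part of $g_\alpha$ is $(\alpha\mu/2)$-Lipschitz in the norm $\max(\|x_-\|,\|x_+\|)$.

Fix a non-summable sequence of step-sizes, and let $\Delta$ be the difference of two orbits that stay in $U$. If $\|\Delta_-\|>\|\Delta_+\|$, then this inequality persists, and $\|\Delta_-\|$ grows by a factor of at least $1+\alpha_k\mu/2$ at each step. This is impossible. The points whose orbits stay in $U$ therefore lie in a Lipschitz graph over the $x_+$-space, which is a null set.

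Now $X_k$ has a density and is independent of $(\alpha_k,\alpha_{k+1},\dots)$, and this sequence is almost surely non-summable. So the orbit stays in $U$ from time $k$ on with probability zero. Countably many such balls cover all strict saddle points, which completes the proof. \qed
\end{proof}

\begin{remark}
We do not know whether the relative volume $1-\varepsilon$ of Theorem~\ref{thm:4} can be attained in dimension two or three, or whether the examples can be realized by hypersurfaces.
\end{remark}

\begin{thebibliography}{9}

\bibitem{absil12}
Absil, P.-A., Malick, J.: Projection-like retractions on matrix manifolds. SIAM J. Optim. 22, 135--158 (2012)

\bibitem{blw19}
Boissonnat, J.-D., Lieutier, A., Wintraecken, M.: The reach, metric distortion, geodesic convexity and the variation of tangent spaces. J. Appl. Comput. Topol. 3, 29--58 (2019)

\bibitem{federer59}
Federer, H.: Curvature measures. Trans. Amer. Math. Soc. 93, 418--491 (1959)

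\bibitem{lee19}
Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. 176, 311--337 (2019)

\bibitem{leo20}
Leobacher, G., Steinicke, A.: Existence, uniqueness and regularity of the projection onto differentiable manifolds. arXiv:1811.10578

\bibitem{musat25}
Mu\c{s}at, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804

\bibitem{musat26}
Mu\c{s}at, A.-A., Boumal, N.: A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782

\bibitem{zheng22}
Zheng, J., Xia, Y.: Comment on ``First-order methods almost always avoid strict saddle points''. arXiv:2204.00521

\end{thebibliography}
\end{document}
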